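# The order of moment information needed in minimax stochastic recourse programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage stochastic programs whose random right-hand side and technology matrix are known only through moment conditions of order $d$. Either all marginals of order $d$ are those of a given product measure, or all moments up to degree $d$ are Gaussian. The second stage is a linear or semidefinite program of size $n$ with fixed costs and complete recourse. We prove that order

$$d=O\big(\varepsilon^{-3/2}\log(n/\varepsilon)\,(\log\log(n/\varepsilon))^3\big)$$

determines the expected cost of every first-stage decision, up to $\varepsilon$ times the $L_4$ norm of the two-sided recourse cost of a deviation from the mean. The order does not depend on the coefficients or on the number of random parameters. For product measures, order $\Omega(\varepsilon^{-1}\log n)$ is necessary, so for fixed accuracy the bound is sharp up to the iterated logarithms. Consequently, any finite scenario set that carries one conceivable distribution is adequate for the minimax problem. For linear recourse with independent nonnegative demands and a bounded ratio of second-stage to first-stage costs we obtain a relative error bound, and for finitely valued data a deterministic quasi-polynomial approximation scheme. The relative bound fails for integer recourse.

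*Keywords:* Stochastic Programming; Minimax Criterion; Moment Conditions; Bounded Independence; Stability.

## 1 Introduction

The distribution of the random data in a decision problem is seldom available in full. What can be specified is usually of low order, such as moments or the joint behavior of a few parameters at a time. Let $\xi=(\xi_1,\dots,\xi_N)$ be the random data and let $\mathcal Q(x,\nu)$ be the expected cost of a decision $x\in X$ when $\xi$ has distribution $\nu$. If $\mathcal A$ is the set of distributions that agree with the available information, the minimax criterion leads to

$$\min_{x\in X}\ \sup_{\nu\in\mathcal A}\mathcal Q(x,\nu).\tag{1.1}$$

We consider two-stage recourse models,

$$\mathcal Q(x,\nu):=cx+\int\Phi\big(h(\xi)+T(\xi)x\big)\,\nu(d\xi),\tag{1.2}$$

with the second-stage value function

$$\Phi(u):=\inf\{\langle q,y\rangle\mid Wy=u,\ y\in\mathbb S^n_+\}.\tag{1.3}$$

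Here $\mathbb S^n_+$ is the cone of positive semidefinite matrices of order $n$, the linear map $W$ takes values in $\mathbb R^m$, and $q$ and $W$ are not random. We call $n$ the *size* of the second stage. The usual linear recourse function

$$\Phi(u)=\min\{qy\mid Wy\ge u,\ y\in\mathbb R^{n_2}_+\}\tag{1.4}$$

is a special case of size $n=n_2+m$, obtained by placing the variables and slacks on the diagonal.

Riis and Andersen [20] solve (1.1) after restricting the distributions to a known finite support. They justify the restriction by convergence as the support is refined, and they bound changes in the optimal value by a Hausdorff-type distance between sets of distributions. Two questions remain. How much information is needed before the worst case is close to the true expected cost? And how rich must the finite support be?

The known answers are discouraging. The discretization bounds of Liu, Pichler and Xu [16] are proportional to the mesh of the support, and so call for exponentially many scenarios. With two moments and a random right-hand side, (1.1) is NP-hard (Bertsimas, Doan, Natarajan and Teo [3]). With one-dimensional marginals, the worst case can exceed the independent case by a polynomial factor (Agrawal, Ding, Saberi and Ye [1]). Without restrictions on the tails, even all moments together may fail to determine a good decision (Cristi, Russo and Zhang [5]). Moment matching is a common way to generate scenarios (Høyland and Wallace [9]), but a distribution can match moments of order proportional to $N$ and still be far from the true one, cf. Remark 2.2.

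We show that the answer is governed by the size of the second stage. Let $\mu$ be a product measure or a Gaussian measure, and let $\mathcal A_d$ consist of the distributions that share its marginals, respectively its moments, of order $d$. Put $v=h+Tx-\mathbb E_\mu(h+Tx)$ and

$$\Lambda(x):=\Big(\mathbb E_\mu\big(\Phi(v)+\Phi(-v)\big)^4\Big)^{1/4}.$$

Assume complete recourse, dual feasibility and finite fourth moments. Our main result, Proposition 2.2, gives

$$|\mathcal Q(x,\nu)-\mathcal Q(x,\mu)|\le2\varepsilon\Lambda(x)\qquad\text{for all }x\in X,\ \nu\in\mathcal A_d,$$

as soon as $d\ge C\varepsilon^{-3/2}L(\log L)^3$, where $L=\log(8n/\varepsilon)$ and $C$ is an absolute constant. Proposition 2.3 shows that, for product measures, order $\Omega(\varepsilon^{-1}\log n)$ is needed even for project networks.

The proof transfers primal and dual decision rules from $\mu$ to $\nu$. We average a rule over a small random perturbation of the data and discard its terms of high order. This operation preserves linear equations, and the difficulty is to preserve the constraint $y\succeq0$. We show that a bounded positive semidefinite function, once averaged, is within $\eta$ of a positive semidefinite function whose order is almost linear in $\log(n/\eta)$.

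Two lines of earlier work are closest. The first shows that bounded independence suffices to estimate expectations of particular classes of functions, such as circuits of constant depth (Braverman [4]) and halfspaces (Diakonikolas et al. [6]); see also Benjamini, Gurel-Gurevich and Peled [2]. The second concerns the size of convex formulations. The idea of replacing a semidefinite factorization by low-degree squares is due to Lee, Raghavendra and Steurer [14], and Kothari, Meka and Raghavendra [12] obtained weakly exponential bounds for linear relaxations. Fully exponential bounds for semidefinite formulations have recently been proved for matching [19], for constraint satisfaction (Kothari and Lin [11]), and for shifted Hamming matrices by means of bounded independence [22]. Read in reverse, our result also bounds the size of formulations, and we claim no improvement of those exponential bounds. What stochastic programming requires is a two-sided estimate for every recourse problem, for arbitrary marginals, and with $N$ arbitrarily large compared with $d$. We are not aware of an earlier estimate of this kind. The pairing of primal and dual decision rules follows Kuhn, Wiesemann and Georghiou [13].

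Section 2 contains the stability result and the lower bound. Section 3 derives a relative error bound and a solution procedure for linear recourse. Section 4 treats integer recourse, and Section 5 concludes.

## 2 Stability

We work under the following assumptions.

(A1) The data $h$ and $T$ are affine functions of $\xi$ with finite fourth moments under $\mu$, and one of the following holds.

- (i) The blocks $\xi_1,\dots,\xi_N$ are independent random vectors under $\mu$. In this case $V_k$ denotes the span of the bounded Borel functions that depend on at most $k$ blocks.
- (ii) The measure $\mu$ is standard Gaussian on $\mathbb R^N$. In this case $V_k$ denotes the polynomials of degree at most $k$.

(A2) Every $u\in\mathbb R^m$ equals $Wy$ for some $y\in\mathbb S^n_+$.

(A3) The set $K:=\{\pi\in\mathbb R^m\mid q-W^*\pi\succeq0\}$ is non-empty.

By (A2) and (A3), $\Phi$ is finite and sublinear with subdifferential $K$ at the origin. Hence $K$ is compact and $\Phi(u)=\max_{\pi\in K}\pi u$. Also, $W^*$ is injective and $m\le n^2$. We define

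$$\mathcal A_d:=\Big\{\nu\ \Big|\ \int g\,d\nu=\int g\,d\mu\ \text{ for all }g\in V_d\Big\}.$$

In case (i), these are the $d$-wise independent distributions with the marginals of $\mu$. Throughout, $C$ denotes absolute constants, logarithms are natural, and expectations and norms refer to $\mu$ unless $\nu$ is indicated.

Let $P_t$ be the noise operator (see O'Donnell [18]). In case (i), $P_tg(\xi)$ is the expectation of $g$ when each block is resampled independently with probability $1-e^{-t}$. In case (ii), $P_t$ is the Ornstein–Uhlenbeck semigroup. Every $g\in L_2(\mu)$ has an orthogonal expansion $g=\sum_kg_k$ with $P_tg=\sum_ke^{-tk}g_k$. The map $\Pi_\lambda g:=\sum_{k\le\lambda}g_k$ is the orthogonal projection onto the closure of $V_{\lfloor\lambda\rfloor}$. A centered affine function $g$ satisfies $g=g_1$.

These operators act entrywise on matrix-valued functions. For such a function $\Psi$, the norms $\|\Psi\|_2$ and $\|\Psi\|_4$ are formed with the Frobenius norm $|\cdot|$, while $\|\Psi\|_\infty$ is the supremum of the *operator* norm. For a function $f$ with values in $\mathbb S^n_+$ we put

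$$\operatorname{size}(f):=\big(\|f\|_\infty\,\mathbb E\operatorname{tr}f\big)^{1/2}\ \ge\ \|f\|_2 .$$

*In Lemmas 2.1–2.3 we assume case (i), with each block taking finitely many values, all of positive probability.* Then $P_t=e^{-t\Delta}$ with $\Delta=\sum_i(I-\mathbb E_i)$, where $\mathbb E_i$ averages over block $i$. If $\xi^i$ denotes $\xi$ with block $i$ resampled, then

$$\mathbb E\langle\Delta\Psi,\Theta\rangle=\tfrac12\sum_i\mathbb E\big\langle\Psi(\xi)-\Psi(\xi^i),\,\Theta(\xi)-\Theta(\xi^i)\big\rangle.\tag{2.1}$$

The first lemma is a dual form of the heat smoothing estimates of Mendel and Naor [17] and Eskenazis and Ivanisvili [7]. The angle $\pi/3$ in its proof is that of Liskevich and Perelmuter [15]. We prove the version that we need.

**Lemma 2.1.** *For every matrix-valued $\Psi$, every $\tau\in(0,1]$ and every integer $k\ge0$, there is a function $p$ with entries in $V_k$ such that*

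$$\|P_\tau\Psi-p\|_4\le e^{-k(\tau/6)^{3/2}}\|\Psi\|_4 .$$

*Proof.* For complex vectors $a$ and $e$, put $\zeta=\langle e,a\rangle$. Expanding gives

$$\big\langle2e,\ |a+e|^2(a+e)-|a-e|^2(a-e)\big\rangle=4(|a|^2+|e|^2)|e|^2+4|\zeta|^2+4\zeta^2 .$$

The first two terms add up to at least $8|\zeta|^2$, so this number lies in the sector $|\arg|\le\pi/6$. By (2.1), so does $\mathbb E\langle\Delta\Theta,|\Theta|^2\Theta\rangle$ for every complex $\Theta$. For $\Theta_s=P_{se^{i\phi}}\Psi$ and $|\phi|\le\pi/3$ we therefore have

$$\frac d{ds}\|\Theta_s\|_4^4=-4\operatorname{Re}\Big(e^{i\phi}\,\mathbb E\langle\Delta\Theta_s,|\Theta_s|^2\Theta_s\rangle\Big)\le0 .$$

Thus $P_z$ is a contraction of $L_4$ for $|\arg z|\le\pi/3$.

Normalize $\|\Psi\|_4=1$. By duality it suffices to bound $F(\tau)$, where $F(z)=\mathbb E\langle P_z\Psi,g\rangle$, the entries of $g$ are orthogonal to $V_k$, and $\|g\|_{4/3}\le1$. The function $F$ is a polynomial in $e^{-z}$ divisible by $e^{-kz}$, and $|F|\le1$ for $|\arg z|\le\pi/3$.

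This sector contains the segment $\operatorname{Re}z=2$, $|\operatorname{Im}z|\le\pi$. The Schwarz lemma in the variable $e^{-z}$ then gives $|F(z)|\le e^{-k}$ for $\operatorname{Re}z\ge3$. Consequently $F(z)\exp(k(z/6)^{3/2})$ has modulus at most one on the boundary of $\{|z|\le6,\ |\arg z|\le\pi/3\}$. The maximum principle at $z=\tau$ completes the proof. □

We next write $P_\tau(\Psi^\top\Psi)$ as a sum of squares whose terms reveal the order of $\Psi$. In the Gaussian case, the analogue is the familiar expansion of $P_\tau(g^2)$ in the derivatives of $P_\tau g$.

Let $\rho=e^{-\tau}$. For a function $g$ of block $i$, with mean $\bar g$, define

$$J_{\tau,0}\,g=\bar g+\rho(g-\bar g),\qquad J_{\tau,*}\,g=\sqrt{\rho(1-\rho)}\,(g-\bar g),$$

$$J_{\tau,z}\,g=\sqrt{(1-\rho)\,\mu(\xi_i=z)}\,\big(g(z)-\bar g\big).$$

Here $z$ runs over the values of the block, and $0$ and $*$ are two further symbols. For a string $\omega=(\omega_1,\dots,\omega_N)$ of such symbols, let $J_{\tau,\omega}=\bigotimes_iJ_{\tau,\omega_i}$. Let $|\omega|$ count the positions that do not carry the symbol $0$. Each $J_{\tau,\omega}$ maps $V_k$ into $V_k$.

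For one block, direct expansion gives $\sum_\omega(J_{\tau,\omega}g)(J_{\tau,\omega}g')=P_\tau(gg')$. The term $\omega=0$ has expectation $\bar g\bar g'+\rho^2\operatorname{Cov}(g,g')$, and the remaining terms together have expectation $(1-\rho^2)\operatorname{Cov}(g,g')$. These identities are bilinear, so they tensorize to

$$\sum_\omega(J_{\tau,\omega}\Psi)^\top(J_{\tau,\omega}\Psi)=P_\tau(\Psi^\top\Psi),\tag{2.2}$$

$$\sum_{|\omega|=j}\|J_{\tau,\omega}\Psi\|_2^2=\sum_k\Pr\big(\mathrm{Bin}(k,1-\rho^2)=j\big)\,\|\Psi_k\|_2^2 .\tag{2.3}$$

Let $J_\tau\Psi$ be the matrix obtained by stacking all $J_{\tau,\omega}\Psi$ vertically. Passing from $\Psi$ to $J_\tau\Psi$ replaces $\Psi^\top\Psi$ by $P_\tau(\Psi^\top\Psi)$. It increases none of $\|\Psi\|_\infty$, $\|\Psi\|_2$ and $\|\Psi-\Pi_\lambda\Psi\|_2$, the last because $J_\tau$ is an $L_2$ isometry that preserves $V_k$.

**Lemma 2.2.** *Let $\Psi$ have $n$ columns. Let $0<\tau\le1/2$, $0<\kappa\le1$, $\lambda\ge1$ and $\gamma=\exp(-\kappa^2\tau\lambda/32)$. Then $P_\tau(\Psi^\top\Psi)=U^\top U+R$, where $R\succeq0$, $\|U\|_p\le\|\Psi\|_p$ for $p=2,4,\infty$, and*

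*(a) $\operatorname{size}(R)\le\|\Psi\|_\infty\big(\|\Psi-\Pi_\lambda\Psi\|_2+\gamma\|\Psi\|_2\big)$;*

*(b) $\|U-\Pi_{(1+\kappa)\lambda}U\|_2\le\gamma\|\Psi\|_2$;*

*(c) for every integer $k\ge0$, some $p$ with entries in $V_k$ satisfies $\|U-p\|_4\le2^{3\tau\lambda}e^{-k(\tau/12)^{3/2}}\|\Psi\|_4$.*

*Proof.* Put $\beta=1-e^{-2\tau}\in[\tau,2\tau]$ and $\ell=(1+\kappa/2)\beta\lambda\le3\tau\lambda$. Let $U$ be the stack of the $J_{\tau,\omega}\Psi$ with $|\omega|\le\ell$, and let $R$ be the sum of the other terms in (2.2). The bounds on $\|U\|_p$ follow from (2.2), as does $\|R\|_\infty\le\|\Psi\|_\infty^2$.

The Chernoff bounds give

$$\Pr(\mathrm{Bin}(k,\beta)>\ell)\le e^{-\kappa^2\beta\lambda/12}\le\gamma^2\qquad(k\le\lambda),$$

$$\Pr(\mathrm{Bin}(k,\beta)\le\ell)\le e^{-\kappa^2\beta\lambda/16}\le\gamma^2\qquad(k>(1+\kappa)\lambda).$$

The first inequality and (2.3) give $\mathbb E\operatorname{tr}R\le\|\Psi-\Pi_\lambda\Psi\|_2^2+\gamma^2\|\Psi\|_2^2$, which proves (a). The part of $U$ that comes from $\Pi_{(1+\kappa)\lambda}\Psi$ has order at most $(1+\kappa)\lambda$. The rest has norm at most $\gamma\|\Psi\|_2$, by the second inequality and (2.3). This proves (b).

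For (c), observe that $J_{\tau,\omega}=c_\omega J_{\tau/2,\omega}P_{\tau/2}$ for a scalar $c_\omega$. With $\rho_1=e^{-\tau/2}$, a symbol $0$ contributes the factor $1$ to $c_\omega$, a symbol $*$ the factor $\sqrt{(1+\rho_1)/\rho_1}$, and any other symbol the factor $\sqrt{1+\rho_1}/\rho_1$. Hence $c_\omega\le2^{|\omega|}$.

Let $p'$ approximate $P_{\tau/2}\Psi$ as in Lemma 2.1, and let $p$ be the stack of the $c_\omega J_{\tau/2,\omega}p'$ with $|\omega|\le\ell$. By (2.2),

$$|U-p|^2\le4^\ell P_{\tau/2}\big(|P_{\tau/2}\Psi-p'|^2\big).$$

Taking $L_2$ norms proves (c). □

The next lemma is the central step. Starting from a crude factorization, we use Lemma 2.2 to separate off the part of high order as a positive semidefinite remainder, and then factor that remainder afresh. Each round squares the error and little more than doubles the amount of noise.

**Lemma 2.3.** *Let $r\ge1$ be an integer, $0<t\le1/2$ and $\lambda=2^{19}2^rr^3/t$. For every $f$ with values in $\mathbb S^n_+$ there is a finite family $\mathcal F$ of matrix-valued functions such that $P_tf=\sum_{\Psi\in\mathcal F}\Psi^\top\Psi$ and*

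$$\sum_{\Psi\in\mathcal F}\|\Psi\|_\infty\|\Psi\|_2\le2\operatorname{size}(f),\qquad\sum_{\Psi\in\mathcal F}\|\Psi\|_\infty\|\Psi-\Pi_\lambda\Psi\|_2\le\tfrac14\,2^{-2^r}\operatorname{size}(f).$$

*Proof.* Put $\kappa=1/r$ and $\lambda_0=2^r(2^{16}+80r^3)/t$, and define

$$\lambda_i=(1+\kappa)^i\lambda_0,\qquad\tau_i=\frac{160r^22^i}{\lambda_0},\qquad t_0=\frac{2^{16}}{\lambda_0},\qquad t_{i+1}=2t_i+\tau_i,$$

$$\delta_i=\tfrac14\,2^{-2^i},\qquad B_0=\tfrac{17}{16},\qquad B_{i+1}=B_i\big(1+\tfrac98\delta_i\big).$$

Then $t_r=t$, $\lambda_r\le\lambda$, $\delta_{i+1}=4\delta_i^2$ and $B_i\le2$. We show by induction on $i\le r$ that, for every $f$, the assertion holds at time $t_i$ and order $\lambda_i$, with the two constants replaced by $B_i$ and $\delta_i$.

Let $i=0$. By homogeneity assume $\|f\|_\infty=1$, and write $s=\operatorname{size}(f)$. Put $F=P_{t_0}f$, $a=1/256$ and $\varphi(u)=u/\sqrt{u+a}$. Take

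$$\Psi^{(1)}=\varphi(F),\qquad\Psi^{(2)}=\big(F-\varphi(F)^2\big)^{1/2}.$$

Their squares add up to $F$, so both have $L_2$ norm at most $s$. Since $u-\varphi(u)^2=au/(u+a)$, we have $\|\Psi^{(1)}\|_\infty\le1$ and $\|\Psi^{(2)}\|_\infty\le1/16$.

The function $\varphi$ is $16$-Lipschitz on $[0,\infty)$. It is then also $16$-Lipschitz on $\mathbb S^n_+$ in the Frobenius norm, as one sees by expanding in the eigenbases of the two matrices being compared. By (2.1),

$$\lambda_0\|\Psi^{(1)}-\Pi_{\lambda_0}\Psi^{(1)}\|_2^2\le\mathbb E\langle\Delta\Psi^{(1)},\Psi^{(1)}\rangle\le256\sum_kke^{-2t_0k}\|f_k\|_2^2\le\frac{256s^2}{t_0}.$$

Hence $\|\Psi^{(1)}-\Pi_{\lambda_0}\Psi^{(1)}\|_2\le s/16$. The two sums are at most $17s/16$ and $s/8$, as required.

Suppose the claim holds for some $i<r$. Let $\mathcal F$ be the family obtained for $f$, and write $s=\operatorname{size}(f)$. Apply Lemma 2.2 with parameters $\tau_i,\kappa,\lambda_i$ to each $\Psi\in\mathcal F$, obtaining $U_\Psi$ and $R_\Psi$. Here $\tau_i\le t\le1/2$ and $\gamma\le\exp(-5\cdot2^i)\le\delta_i^2/2$. By part (a),

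$$\sum_\Psi\operatorname{size}(R_\Psi)\le(\delta_i+2\gamma)s\le\tfrac98\delta_is .$$

We have

$$P_{t_{i+1}}f=\sum_\Psi P_{t_i}(U_\Psi^\top U_\Psi)+\sum_\Psi P_{t_i}R_\Psi .$$

Let the new family consist of the functions $J_{t_i}U_\Psi$, together with the families that the induction hypothesis provides for the $R_\Psi$. Its first sum is at most $(B_i+\frac98\delta_iB_i)s=B_{i+1}s$. By part (b), its second sum at order $\lambda_{i+1}$ is at most $(2\gamma+\frac98\delta_i^2)s\le\delta_{i+1}s$. □

We now return to the general setting of (A1).

**Proposition 2.1.** *Assume (A1). Let $t\in(0,1]$, $\eta\in(0,1/2]$ and $L=\log(8n/\eta)$. There is an integer $D\le Ct^{-3/2}L(\log L)^3$ with the following property. For every Borel function $f$ with values in $\mathbb S^n_+$ and $\|f\|_\infty\le1$, there is a function $g$ with entries in $V_D$ such that*

$$g(\xi)\succeq0\ \text{ for every }\xi\qquad\text{and}\qquad\|P_tf-g\|_2\le\eta .$$

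*Proof.* First let the blocks be finitely valued. Choose the least $r$ with $2^r\ge L/\log2$, so that $2^{-2^r}\le\eta/(8n)$ and $2^r\le3L$. Put $\tau=t/2$ and apply Lemma 2.3 at time $\tau$, noting that $\operatorname{size}(f)\le\sqrt n$. Then apply Lemma 2.2 to each member of the family, with the same $\tau$ and $\lambda$ and with $\kappa=1$. Since $\gamma\le2^{-2^r}$, this gives

$$P_tf=\sum_\Psi U_\Psi^\top U_\Psi+\sum_\Psi R_\Psi,\qquad\sum_\Psi\|R_\Psi\|_2\le\tfrac94\,2^{-2^r}\sqrt n\le\eta/2 .$$

Choose $k\le C(\tau\lambda+L)\tau^{-3/2}$ so that the factor in Lemma 2.2(c) is at most $\theta:=\eta/(12n)$, and let $p_\Psi$ be the approximations it provides. Then

$$\|U_\Psi^\top U_\Psi-p_\Psi^\top p_\Psi\|_2\le3\theta\|\Psi\|_4^2\le3\theta\sqrt n\,\|\Psi\|_\infty\|\Psi\|_2 .$$

These errors add up to at most $6n\theta=\eta/2$. Thus $g=\sum_\Psi p_\Psi^\top p_\Psi$ and $D=2k$ will do, because $\tau\lambda\le CL(\log L)^3$.

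For general blocks, partition the range of each block into finitely many cells of positive probability. Choose the partitions so that the conditional expectation of $f$ given the cells is within $\eta/2$ of $f$ in $L_2$. Apply the finite case to this conditional expectation, with $\eta/2$ in place of $\eta$.

In case (ii) we may assume that $f$ is continuous, again at the price of halving $\eta$. Let $\zeta^M\in\mathbb R^N$ have independent coordinates, each a normalized sum of $M$ independent signs. Apply the finite case to $f(\zeta^M)$ as a function of the signs, and average the approximation over the permutations within each group of $M$ signs. The error does not increase, and the result has the form $g_M(\zeta^M)$ for a polynomial $g_M$ of degree at most $D$ that is positive semidefinite on the support of $\zeta^M$.

The norms $\|g_M(\zeta^M)\|_2$ are bounded, and the moments of $\zeta^M$ converge to those of $\mu$. Hence the coefficients of $g_M$ are bounded, and a subsequence converges to a polynomial $g$. It is positive semidefinite everywhere, since the supports become dense in $\mathbb R^N$. Finally, the squared error equals

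$$\mathbb E\langle f(\zeta^M),f(\zeta^M_{2t})\rangle-2\,\mathbb E\langle f(\zeta^M_t),g_M(\zeta^M)\rangle+\mathbb E|g_M(\zeta^M)|^2,$$

where the subscript on $\zeta^M$ indicates the amount of noise applied to the signs. By the central limit theorem and uniform integrability, this tends to $\|P_tf-g\|_2^2$ along the subsequence. □

Let $D\ge2$ and $\nu\in\mathcal A_{2D}$. Each $g\in V_D$ has the same mean and the same $L_2$ norm under $\mu$ and $\nu$. The identity on $V_D$ therefore extends to an isometry $\iota$ from its closure in $L_2(\mu)$ into $L_2(\nu)$. Define

$$S:=\iota\,\Pi_DP_t:\ L_2(\mu)\to L_2(\nu).$$

This is a contraction. For $g\in L_2(\mu)$ and every centered affine $a\in L_2(\mu)$,

$$S1=1,\qquad\mathbb E_\nu Sg=\mathbb E_\mu g,\qquad Sa=e^{-t}a,\qquad\mathbb E_\nu[a\,Sg]=e^{-t}\,\mathbb E_\mu[ag].\tag{2.4}$$

In case (i), the identity $\iota a=a$ used here follows by truncating each block.

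**Lemma 2.4.** *Let $\theta\in(0,1/2]$, let $D\ge2$ be at least the order given by Proposition 2.1 for $\eta=\theta^7/n$, and let $\nu\in\mathcal A_{2D}$. For every bounded Borel function $z$ with values in $\mathbb S^n_+$, there is a Borel function $\tilde z$ with values in $\mathbb S^n_+$ such that every real affine function $a$ of a matrix satisfies*

$$\big\|a(\tilde z)-S\,a(z)\big\|_{L_{4/3}(\nu)}\le3\theta\,\big\|a(z)-\mathbb E\,a(z)\big\|_4 .$$

*Proof.* Almost surely, the range of $z$ lies in that of $\mathbb Ez$. After restricting to this range and applying a congruence, we may assume that $\mathbb Ez=I$.

Put $M=n/\theta^4$ and $E=\{\operatorname{tr}z>M\}$, so that $\mu(E)\le\theta^4$. Let $z'$ equal $z$ outside $E$ and $I$ on $E$. Apply Proposition 2.1 to $z'/M$. The approximation is positive semidefinite everywhere and is fixed by $\Pi_D$. Hence $Sz'$ is within $M\eta$, in $L_2(\nu)$, of a positive semidefinite function.

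Let $w=(1-\theta)Sz'+\theta I$, and let $E'$ be the event that $w$ is not positive semidefinite. Chebyshev's inequality gives $\nu(E')\le(M\eta/\theta)^2=\theta^4$. Let $\tilde z$ equal $w$ outside $E'$ and $I$ on $E'$.

With $g=a(z)-a(I)$, we have

$$S\,a(z)-a(\tilde z)=S(g1_E)+\theta S(g1_{E^c})+(1-\theta)1_{E'}S(g1_{E^c}).$$

By Hölder's inequality and the contraction property of $S$, each term has norm at most $\theta\|g\|_4$ in $L_{4/3}(\nu)$. □

For $x\in X$, write $h+Tx=b+v$ with $b=\mathbb E_\mu(h+Tx)$, and put

$$\mathcal Q_\alpha(x):=cx+\mathbb E_\mu\Phi(b+\alpha v).$$

This is the expected cost under $\mu$ when deviations from the mean are multiplied by $\alpha$. By convexity and Jensen's inequality, it is non-decreasing in $\alpha\ge0$.

**Proposition 2.2.** *Assume (A1)–(A3). Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, $L=\log(8n/\delta)$ and*

$$d\ge C\varepsilon^{-3/2}L(\log L)^3 .$$

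*Then, for all $x\in X$ and all $\nu\in\mathcal A_d$,*

*(a) $\mathcal Q_{1-\varepsilon}(x)-\delta\Lambda(x)\le\mathcal Q(x,\nu)\le\mathcal Q_{1+\varepsilon}(x)+\delta\Lambda(x)$;*

*(b) $|\mathcal Q(x,\nu)-\mathcal Q(x,\mu)|\le\varepsilon\,\mathbb E_\mu\Phi(v)+\delta\Lambda(x)\le(\varepsilon+\delta)\Lambda(x)$.*

*Proof.* Put $\rho=e^{-t}=1/(1+\varepsilon)$ and $\theta=\delta/(18n^2)$. Since $t\ge\varepsilon/2$, the assumption on $d$ allows us to use Lemma 2.4, and it implies $d\ge4$. Fix $x$ and write $\Lambda=\Lambda(x)$.

Replacing $q$ by $q-W^*\pi_0$, for some $\pi_0\in K$, changes all expected costs by the same constant. It leaves $\Lambda$ and $\mathbb E\Phi(v)$ unchanged. We may therefore assume that $0\in K$. The seminorm

$$[u]:=\Phi(u)+\Phi(-u)=\max_{\pi\in K-K}\pi u$$

then satisfies $|\Phi(u)-\Phi(u')|\le[u-u']$.

Choose $a_1,\dots,a_k\in K-K$ that form a basis of the span of $K-K$ and have maximal determinant. Here $k\le n^2$. By Cramer's rule, every $\pi\in K-K$ equals $\sum_ic_i(\pi)a_i$ with linear functions $c_i$ and $|c_i(\pi)|\le1$. In particular,

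$$|a_iu|\le[u]\le\sum_i|a_iu| .$$

We first prove the upper bound in (a). Let $u=b+v/\rho$, so that $Su=b+v$ by (2.4). Given $\beta>0$, choose a finitely valued $u'$ with $\|u-u'\|_4\le\beta$. Choose also a finitely valued $y\succeq0$ with $Wy=u'$ and $\langle q,y\rangle\le\Phi(u')+\beta$. Let $\tilde y$ be given by Lemma 2.4. Since $\tilde y\succeq0$,

$$\Phi(b+v)\le\langle q,\tilde y\rangle+\sum_i|a_i(W\tilde y-Su)| .$$

We have $\|\Phi(u)-\mathbb E\Phi(u)\|_4\le2\Lambda/\rho$ and $\|a_i(u-b)\|_4\le\Lambda/\rho$. Lemma 2.4 and (2.4) therefore give

$$\mathbb E_\nu\langle q,\tilde y\rangle\le\mathbb E_\mu\Phi(u)+6\theta\Lambda/\rho+O(\beta),$$

$$\mathbb E_\nu|a_i(W\tilde y-Su)|\le3\theta\Lambda/\rho+O(\beta).$$

Letting $\beta\to0$ yields $\mathcal Q(x,\nu)\le\mathcal Q_{1+\varepsilon}(x)+6\theta(k+2)\Lambda$, and $6\theta(k+2)\le\delta$.

For the lower bound, let $\pi(\xi)\in K$ be a Borel selection with $\pi(b+\rho v)=\Phi(b+\rho v)$. Apply Lemma 2.4 to $z=q-W^*\pi$. Every affine equation satisfied identically by $z$ is satisfied $\nu$-almost surely by $\tilde z$. Hence $\tilde z=q-W^*\tilde\pi$ with $\tilde\pi\in K$. Since $W^*$ is injective, the estimate of the lemma applies to every linear function of $\pi$. Now

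$$\mathbb E_\nu\Phi(b+v)\ge\mathbb E_\nu\tilde\pi b+\sum_i\mathbb E_\nu\big[c_i(\tilde\pi)\,a_iv\big].$$

The choice of $\pi$ gives $\Phi(b)-[v]\le\pi b\le\Phi(b)$. It follows that $\mathbb E_\nu\tilde\pi b\ge\mathbb E_\mu\pi b-6\theta\Lambda$.

As $d\ge4$, we have $\|a_iv\|_{L_4(\nu)}=\|a_iv\|_4\le\Lambda$. Hölder's inequality, Lemma 2.4 and (2.4) then give

$$\mathbb E_\nu\big[c_i(\tilde\pi)\,a_iv\big]\ge\rho\,\mathbb E_\mu\big[c_i(\pi)\,a_iv\big]-6\theta\Lambda .$$

Summing, we obtain $\mathcal Q(x,\nu)\ge\mathcal Q_\rho(x)-6\theta(k+1)\Lambda$. Since $\rho\ge1-\varepsilon$, part (a) follows.

By sublinearity, $\mathcal Q_{1\pm\varepsilon}(x)$ differs from $\mathcal Q_1(x)$ by at most $\varepsilon\,\mathbb E\Phi(v)\le\varepsilon\Lambda$. This proves (b). □

**Remark 2.1.** Let $\mathcal A$ and $\mathcal B$ be any non-empty subsets of $\mathcal A_d$, with $d$ as in Proposition 2.2. Their objective functions in (1.1) differ by at most $2(\varepsilon+\delta)\Lambda(x)$ at every $x$, whatever the distance between the two sets. In particular, $\mathcal A$ may be replaced by its members with support in a known finite set, provided that at least one such member exists. The set need not be dense in any sense. In case (ii), every cubature formula of degree $d$ with positive weights is an adequate scenario model for all recourse problems of size $n$ at once.

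The dependence on $n$ is nearly best possible.

**Proposition 2.3.** *There are constants $c_0>0$ and $n_0$ such that the following holds whenever $0<\varepsilon\le1/15$ and $n\ge\max\{n_0,\varepsilon^{-2}\}$. There is a problem (1.4) of size at most $n$ that satisfies (A1)(i), (A2) and (A3), has nonnegative costs and right-hand sides and no first-stage cost, and admits a distribution $\nu\in\mathcal A_d$ with $d=\lfloor c_0\varepsilon^{-1}\log n\rfloor$ and*

$$\mathcal Q(x,\nu)-\mathcal Q(x,\mu)\ge3\varepsilon\max\{\Lambda(x),\mathcal Q(x,\mu)\}>0 .$$

*Proof.* Put $s=\lfloor1/(15\varepsilon)\rfloor$, $k=\lfloor\log_2n\rfloor$ and $N=sk$, and let $\mu$ be uniform on $\{0,1\}^N$. For large $k$, the Gilbert–Varshamov bound provides a linear code $Z_0\subseteq\{0,1\}^k$ of dimension at most $k/10$ whose dual has minimum weight greater than $k/100$.

Divide the $N$ coordinates into $k$ consecutive groups of $s$. Let $Z$ consist of the vectors whose group parities form a word of $Z_0$, and let $\nu$ be uniform on $Z$. The dual of $Z$ has minimum weight greater than $N/100$. Thus $\nu\in\mathcal A_d$ for all $d\le N/100$.

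For each word of $Z_0$, build a layered network that chooses $z_1,\dots,z_N$ in turn, records the parity within the current group, and enforces the required parity at the end of each group. These networks share a source and a sink. An arc that chooses $z_i=1$ has length $\xi_i$, and an arc that chooses $z_i=0$ has length $1-\xi_i$.

Let $\Phi$ minimize the time of the sink over nonnegative node times, with the source at time zero and the constraint $y_{j'}-y_j\ge u_{jj'}$ for each arc $(j,j')$. The network is acyclic, so (A2) holds, and (A3) holds with $\pi=0$. The size is at most $6N2^{k/10}\le n$ for large $n$. At the data $\xi$, the value is $N-\operatorname{dist}(\xi,Z)$, with the Hamming distance.

Thus $\mathcal Q(x,\nu)=N$. Under $\mu$, Hoeffding's inequality applied to the group parities gives

$$\mu\big(\operatorname{dist}(\xi,Z)<k/4\big)\le2^{k/10}e^{-k/8}\le1/5$$

for large $k$. Hence $\mathcal Q(x,\nu)-\mathcal Q(x,\mu)\ge k/5\ge3\varepsilon N$. Finally, the entries of $v$ are $\pm\frac12$ and every path has at most $N$ arcs, so $\Lambda(x)\le N$. □

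**Remark 2.2.** Take $s=1$ and $k=N$ in this construction, allowing a second stage of exponential size. The gap is then at least $\Lambda(x)/5$ at order $N/100$. Consequently Proposition 2.2 cannot follow from convexity and Lipschitz continuity of $\Phi$ alone.

**Remark 2.3.** The power $\varepsilon^{-3/2}$ comes only from Lemma 2.1. The estimate in that lemma does not hold with an exponent proportional to $k\tau$, by duality and the counterexample in [23]. We do not know whether $\varepsilon^{-1}$ suffices in Proposition 2.2.

## 3 Solution Procedure for Linear Recourse Models

We now consider the linear recourse function (1.4) and derive a relative error bound that does not depend on the shape of the marginals. We make the following assumptions.

(B1) Assumptions (A1)(i) and (A2) hold, $q\ge0$, and $cx\ge0$ on $X$.

(B2) There is $\sigma\ge1$ such that, for every $x\in X$, we can write $h+Tx=\sum_iu_i-w$. Here $u_i$ is an almost surely nonnegative affine function of $\xi_i$, the vector $w\ge0$ is not random, and $\Phi(w)\le\sigma cx$.

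Project networks with nonnegative activity times satisfy (B2) with $w=0$ and $\sigma=1$. Covering problems with right-hand side $h(\xi)-Wx$, where $h$ is a sum of independent nonnegative demands and $W,x\ge0$, satisfy it whenever $q\le\sigma c$. In that case $\sigma$ is the cost inflation factor used by Shmoys and Swamy [21].

**Proposition 3.1.** *Assume (B1)–(B2). Let $\varepsilon\in(0,1/2]$, $L=\log(8nN\sigma/\varepsilon)$ and $d\ge C(\sigma/\varepsilon)^{3/2}L(\log L)^3$. Then, for all $x\in X$ and $\nu\in\mathcal A_d$,*

$$(1-\varepsilon)\,\mathcal Q(x,\mu)\le\mathcal Q(x,\nu)\le(1+\varepsilon)\,\mathcal Q(x,\mu).$$

*Proof.* The function $\Phi$ is nonnegative, non-decreasing and sublinear. Fix $x$, and put $u=h+Tx$, $G=\sigma\mathcal Q(x,\mu)$ and $a_i=\Phi(u_i)$. Then $\Phi(w)\le G$ and

$$\mathbb E\,a_i\le\mathbb E\,\Phi\Big(\sum_ju_j\Big)\le\mathbb E\Phi(u)+\Phi(w)\le G .$$

Let $\varepsilon'=\varepsilon/(3\sigma)$ and $M=N^2/\varepsilon'$. The event $E_i=\{a_i>MG\}$ has probability at most $1/M$. Put

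$$u'=\sum_iu_i1_{E_i^c}-w,\qquad Y=\Phi(u')+\sum_ia_i1_{E_i}-\Phi(u)\ \ge\ 0 .$$

If no $E_i$ occurs, then $Y=0$. On $E_i$ we have $\Phi(u)\ge a_i-G$, while the first two terms of $Y$ add up to at most $\sum_ja_j$. Therefore

$$Y\le\sum_i1_{E_i}\Big(G+\sum_{j\ne i}a_j\Big).$$

Pairwise independence gives $\mathbb EY\le N^2G/M=\varepsilon'G$ under both $\mu$ and $\nu$. The terms $a_i1_{E_i}$ have the same expectation under the two measures. Hence

$$|\mathbb E_\nu\Phi(u)-\mathbb E_\mu\Phi(u)|\le|\mathbb E_\nu\Phi(u')-\mathbb E_\mu\Phi(u')|+\varepsilon'G .$$

Apply Proposition 2.2(b) to the blocks $u_i1_{E_i^c}$, which are $d$-wise independent under $\nu$. For $v'=u'-\mathbb Eu'$, monotonicity gives

$$\mathbb E\Phi(v')\le G,\qquad\Phi(v')\le NMG,\qquad\Phi(-v')\le G .$$

The corresponding value of $\Lambda$ is thus at most $2NMG$. With accuracy $\varepsilon'$ and $\delta=\varepsilon'/(2NM)$, the first term on the right is at most $2\varepsilon'G$. The total error is at most $3\varepsilon'G=\varepsilon\mathcal Q(x,\mu)$. □

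Suppose now that each block takes at most $r$ values, that $X$ is a non-empty polytope, and that all data are rational. A suitable finite support can be constructed one block at a time, as in Koller and Megiddo [10].

**Algorithm 1**

**Step 1** (*Initialization*) Choose the least $d$ allowed by Proposition 3.1. Let $\nu^0$ be the unit mass on the empty sequence, and set $i=1$.

**Step 2** (*Extension*) Form the product of the support of $\nu^{i-1}$ and the set of values of $\xi_i$. Consider the nonnegative weights on this product whose marginals, on every set of at most $d$ of the first $i$ blocks, agree with those of $\mu$. Let $\nu^i$ be a basic solution of this linear system.

**Step 3** (*Iteration*) If $i<N$, increase $i$ by one and go to Step 2.

**Step 4** (*Solution*) Solve the linear program $\min_{x\in X}\mathcal Q(x,\nu^N)$ and return an optimal solution $\hat x$.

**Proposition 3.2.** *Assume (B1)–(B2) and the conditions just stated, and let $\varepsilon\in(0,1/2]$. Algorithm 1 runs in time polynomial in the input length and in $(Nr+1)^d$. For every non-empty $\mathcal A\subseteq\mathcal A_d$, its output satisfies*

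$$\sup_{\nu\in\mathcal A}\mathcal Q(\hat x,\nu)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\min_{x\in X}\sup_{\nu\in\mathcal A}\mathcal Q(x,\nu).$$

*Proof.* The system in Step 2 is feasible, since the product of $\nu^{i-1}$ and the law of $\xi_i$ solves it. It has at most $(Nr+1)^d$ equations, so a basic solution has at most that many positive weights. Its coefficients are $0$ or $1$ and its right-hand sides are marginal probabilities of $\mu$, so encoding lengths do not accumulate between iterations. This gives the running time.

By construction, $\nu^N\in\mathcal A_d$. By Proposition 3.1, the objective in (1.1) and $\mathcal Q(\cdot,\nu^N)$ are within a factor $(1+\varepsilon)/(1-\varepsilon)$ of each other on $X$. Apply this once at $\hat x$ and once at an optimal solution of (1.1). □

**Remark 3.1.** For fixed $\varepsilon$ and $\sigma$, the running time is quasi-polynomial. The choice $\mathcal A=\{\mu\}$ gives a deterministic approximation scheme for the ordinary stochastic program under the same assumptions. For general linear recourse, solving that program to high accuracy is #P-hard [8]. Proposition 3.1 also shows that any sampling method that approximately solves the stochastic program under $\mu$ approximately solves the minimax problem.

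## 4 Integer Recourse Models

Riis and Andersen [20] use a known finite support for integer recourse as well. In that setting, matching marginals of high order does not make a support adequate.

**Proposition 4.1.** *For every $N\ge2$ there is a pure integer recourse problem with $O(N)$ variables and constraints, complete recourse, nonnegative costs and right-hand sides, and no first-stage cost, with the following property. If $\mu$ is uniform on $\{0,1\}^N$, then some $\nu_0,\nu_1\in\mathcal A_{N-1}$ satisfy*

$$\mathcal Q(x,\nu_0)=1,\qquad\mathcal Q(x,\mu)=\tfrac32,\qquad\mathcal Q(x,\nu_1)=2 .$$

*Proof.* Minimize $y_0+y_1$ over nonnegative integers $y_0,y_1,w,z_1,\dots,z_N$, subject to

$$z_i\ge\xi_i,\qquad y_0-z_i\ge1-\xi_i\qquad(i=1,\dots,N),$$

$$y_1+2w-\sum_iz_i\ge0,\qquad y_1-2w+\sum_iz_i\ge0 .$$

Any right-hand side can be met by choosing first $z$, and then $y_0$ and $y_1$, large enough.

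For $\xi\in\{0,1\}^N$, the constraints force $y_0\ge1$. If $y_0=1$, then $z=\xi$, and the least feasible $y_1$ is the parity of $\sum_i\xi_i$. If $y_0\ge2$, the cost is at least $2$. The value is therefore one plus the parity. Take $\nu_0$ and $\nu_1$ uniform on the vectors of even and of odd parity. □

**Remark 4.1.** A bound on the integrality gap restores a guarantee. Suppose that the linear relaxation satisfies (B1)–(B2), and that the integer value is at most $\alpha$ times the relaxed value at every right-hand side that can occur. For $d$ as in Proposition 3.1, the worst expected cost of the integer model over $\mathcal A_d$ is then at most $\alpha(1+\varepsilon)$ times its expected cost under $\mu$. Algorithm 1, applied to the relaxation, retains the guarantee of Proposition 3.2 up to the factor $\alpha$.

## 5 Conclusions

We have asked how much moment information the minimax criterion needs in two-stage programs with fixed second-stage costs and complete linear or semidefinite recourse. When the information is that of a product measure or a Gaussian measure, an order almost logarithmic in the size of the second stage determines the expected cost of every decision to any fixed accuracy relative to $\Lambda(x)$ (Proposition 2.2). For product measures, logarithmic order is necessary (Proposition 2.3). At the sufficient order, any finite support that carries a conceivable distribution is adequate. Under (B1)–(B2) the error is relative to the expected cost (Proposition 3.1), and for finitely valued data a suitable support can be constructed deterministically (Proposition 3.2). The relative bound does not extend to general integer recourse (Proposition 4.1).

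Our upper and lower bounds differ by a factor $\varepsilon^{-1/2}$ and by the cube of an iterated logarithm, and the absolute constants in the upper bound are large. We have also assumed that the moment conditions hold exactly. Closing the gap, and treating inexact moments and random second-stage costs, are left open.
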